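# Separable and Non-Separable Barrier Functions for Large-Update Primal-Dual Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, El ghami and Roos associate a primal-dual interior-point method with every strictly convex barrier function, and then specialize to sums of univariate kernel functions. We show that this specialization can cost a factor of almost $\sqrt n$.

We give an explicit strictly convex, non-separable barrier function whose method needs $O(\sqrt n\log\frac n\varepsilon)$ iterations. The constant is independent of the barrier update parameter $\theta\in(0,1)$ and of the threshold $\tau\ge1$. This holds for a default step size and for exact line search, in both linear and semidefinite optimization.

No separable barrier function has such a bound if its steps never lift a complementarity product from below the target $\mu$ to above a constant multiple of $\mu$. The usual default steps satisfy this restriction. For $\theta=1-1/n$, every such method needs $\Omega(n/\log^3n)$ iterations to halve the duality gap of a suitable linear problem. This is so even if its coordinate functions are all different, change between iterations and depend on the data. For exponentially small $1-\theta$, the restriction can be replaced by a fraction-to-the-boundary rule. Both lower bounds follow from a geometric theorem, tight up to logarithmic factors, on polygonal paths along which complementarity products above a given level never increase.

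**Keywords:** Linear optimization, interior-point method, large-update method, kernel function, lower bound.

**AMS Subject Classification:** 90C05, 90C22, 90C51

## 1 Introduction

A primal-dual interior-point method (IPM) for linear optimization (LO) repeatedly multiplies a barrier parameter $\mu$ by $1-\theta$ and then returns to a neighborhood of the central path. With $n$ inequalities and accuracy $\varepsilon$, small-update methods, where $\theta=\Theta(1/\sqrt n)$, need $O(\sqrt n\log\frac n\varepsilon)$ iterations. For large-update methods, which are faster in practice, the classical bound is worse by a factor $\sqrt n$ [16]. Peng, Roos and Terlaky [15] reduced this factor to $\log n$ for constant $\theta$ by changing the barrier function.

Bai, El ghami and Roos [4] start from the observation that any strictly convex function $\Psi$ with its minimum at the all-one vector defines an IPM. For simplicity they then take $\Psi(v)=\sum_i\psi(v_i)$ and compare kernel functions $\psi$. They close by asking whether some kernel function gives large-update methods the bound $O(\sqrt n\log\frac n\varepsilon)$.

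Their estimates contain a second and larger gap, which is hidden when $\theta$ is constant. For $1-\theta\ge1/n$, their best kernel functions need
$$O\Big(\sqrt{\tfrac{n}{1-\theta}}\,\log n\Big)\tag{1}$$
iterations per update. The gain therefore disappears at $\theta=1-1/n$, an update of the size used in early primal-dual codes [12]. We ask whether some barrier function is as good as the small-update method for every $\theta$, and whether it can be separable. Our answers are as follows.

* **Such a function exists** (Theorem 5.1). For the function $\Psi_*$ in (5), the duality gap after $k$ iterations is at most $n\exp(-k/(250\sqrt n))$. This holds for all $\theta\in(0,1)$, all thresholds $\tau\ge1$, and all steps that decrease $\Psi_*$ at least as much as a default step. The same is true in semidefinite optimization (Theorem 5.2).
* **It cannot be separable, under either of two restrictions on the steps** (Theorem 6.6). With bounded overshoot of the target, (1) is optimal among all separable barrier functions, up to logarithmic factors, for $1-\theta$ between $1/n$ and a small constant. With a fraction-to-the-boundary rule and exponentially small $1-\theta$, halving the gap can take $\Omega(n/\log^3n)$ iterations, whatever the overshoot.

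The default step for $\Psi_*$ obeys both restrictions. So the difference is due to the barrier function.

We use only one property of separable functions: they never ask for an increase of a product $x_is_i$ that is above the target. Theorem 6.2 shows that this property alone is expensive, even for an algorithm that knows the whole problem and chooses its directions freely.

Several earlier ideas enter the upper bound. The order $O(\sqrt n\log\frac n\varepsilon)$ is known for methods outside the scheme of [4], notably the potential reduction method of Kojima, Mizuno and Yoshise [11] and the wide-neighborhood method of Ai and Zhang [1]. Our function combines the weight $\sqrt n$ of the Tanabe–Todd–Ye potential used in [11] with a one-sided correction in the spirit of [1]. In a wide neighborhood its direction is that of Darvay [6]. The new point is that one convex barrier function serves all updates. Jiang, Kyng and Zöcklein [10] recently treated constant-factor updates in another way, by solving a nonlinear equation in each iteration.

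For reducing the gap by a constant factor with adaptive steps, the lower bounds known to us do not exceed $\sqrt n$. Todd and Ye [17] proved $\Omega(n^{1/3})$ for long-step methods, and Mut and Terlaky [13] proved $n^{1/2-o(1)}$ for a predictor-corrector method. We borrow the use of repeated inequalities from Deza, Nematollahi and Terlaky [7], and the long parametric path on the Klee–Minty cube from Gärtner et al. [8]. Counting the segments of a polygonal path is the approach of [2, 3]. There the path is confined to a neighborhood of the central path, whereas we impose monotonicity.

The paper is organized as follows. Section 2 recalls the algorithm and defines $\Psi_*$. Sections 3 and 4 estimate the effects of an update and of an inner iteration. Section 5 derives the iteration bounds, and Section 6 proves the lower bounds. Section 7 states what remains open.

Products, quotients and roots of vectors are taken coordinatewise. We write $\mathrm e$ for the all-one vector, $v_{\min}$ for the smallest coordinate of $v$, $\|\cdot\|$ for the Euclidean norm, and $(t)^+=\max\{t,0\}$. Auxiliary letters have a local meaning.

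## 2 Preliminaries

### 2.1 The central path

Consider
$$(P)\quad\min\{c^Tx:Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty:A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$. We suppress $y$ and speak of feasible pairs $(x,s)$. Their duality gap is $x^Ts$.

If a strictly feasible pair exists, then for each $\mu>0$ exactly one feasible pair satisfies $xs=\mu\mathrm e$ [16]. It is called the $\mu$-center. As in [4], we assume that the $1$-center is $(\mathrm e,\mathrm e)$.

### 2.2 The generic algorithm

Put $v=\sqrt{xs/\mu}$. Let $\Psi$ be differentiable and strictly convex on $\mathbb R^n_{++}$, with minimal value $\Psi(\mathrm e)=0$. The search direction is defined by
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{2}$$
The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal, and their sum is $-\nabla\Psi(v)$. A step of size $\alpha$ changes $v$ into
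$$v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}.\tag{3}$$

The algorithm of [4] starts with $x=s=\mathrm e$ and $\mu=1$, and repeats two operations.

1. *Update.* Replace $\mu$ by $(1-\theta)\mu$.
2. *Inner iterations.* While $\Psi(v)>\tau$, solve (2) and move to a strictly feasible pair $(x+\alpha\Delta x,\,s+\alpha\Delta s)$, with $\alpha>0$.

We stop as soon as $x^Ts\le\varepsilon$, and we count the inner iterations.

### 2.3 A non-separable barrier function

Let
$$\nu(v)=1+\frac{\|v-\mathrm e\|}{\sqrt n},\qquad 
\phi(t)=\begin{cases}t-1-\log t,&0<t\le1,\\0,&t\ge1.\end{cases}$$
The function $\phi$ is convex, nonincreasing and continuously differentiable. Define
$$F(v)=\sqrt n\,\log\nu(v)+\sum_{i=1}^n\phi\Big(\frac{2v_i}{\nu(v)}\Big),\tag{4}$$
$$\Psi_*(v)=\frac n2\Big(\exp\big(F(v)/\sqrt n\big)-1\Big)^2 .\tag{5}$$
Since $F\ge0$, $\Psi_*$ is an increasing function of $F$. Moreover,
$$\Psi_*(v)\ge\tfrac12\|v-\mathrm e\|^2,\quad\text{with equality if } v_{\min}\ge\nu(v)/2.\tag{6}$$
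For example, the level set with $\tau=n/8$ contains the cube $[\frac34,\frac32]^n$, so it is a wide neighborhood. The sum in (4) acts on coordinates that are small compared with the others, even when they are far above $1$.

**Lemma 2.1** *The function $\Psi_*$ is continuously differentiable and strictly convex, and $\Psi_*(\mathrm e)=0$. It tends to infinity if $v_{\min}\to0$ or $\|v\|\to\infty$.*

**Proof:** Differentiability is clear for $v\ne\mathrm e$, and follows from (6) near $\mathrm e$. The limits follow from (6) and from $\phi(2v_i/\nu)\ge\phi(2v_i)$.

The function $E(u)=\exp\big(\sum_i\phi(2u_i)/\sqrt n\big)$ is positive, convex and nonincreasing in each coordinate. Its perspective $(t,v)\mapsto tE(v/t)$ is therefore jointly convex and strictly increasing in $t$. Since $\nu$ is convex, so is
$$G(v):=\exp(F(v)/\sqrt n)=\nu(v)E(v/\nu(v)).$$
As $G\ge\nu\ge1$, the function $\Psi_*=\frac n2(G-1)^2$ is convex.

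Suppose that midpoint convexity holds with equality for some $v\neq v'$. Then $G(v)=G(v')$, and midpoint convexity of $\nu$ also holds with equality. The latter means that $v$ and $v'$ lie on one ray from $\mathrm e$. On this ray $G$ is convex, equals $1$ at $\mathrm e$ and exceeds $1$ elsewhere. So it is strictly increasing there, a contradiction. □

## 3 Growth behavior

An update multiplies $v$ by $\beta=1/\sqrt{1-\theta}$. Its effect on $F$ is at most logarithmic in $\beta$.

**Lemma 3.1** *For $v>0$ and $\beta\ge1$ one has $F(\beta v)\le F(v)+\sqrt n\log\beta$.*

**Proof:** From $\|\beta v-\mathrm e\|\le\beta\|v-\mathrm e\|+(\beta-1)\sqrt n$ we get $\nu(\beta v)\le\beta\nu(v)$. This bounds the first term in (4). It also shows that no argument of $\phi$ decreases, so the sum does not increase. □

## 4 Decrease of the barrier function during an inner iteration

In this section $\Psi_*(v)\ge1$. We write
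$$\nu=\nu(v),\qquad r=\|v-\mathrm e\|,\qquad g=\nabla F(v),\qquad \Gamma=v_{\min}\|g\|.$$
If $r<1/3$, then $v_{\min}>2/3>\nu/2$, and (6) gives $\Psi_*(v)<1$. Hence $r\ge1/3$, and
$$v_{\min}\le\nu\le1+r\le4r.\tag{7}$$

### 4.1 Two estimates

Put
$$a=\frac{v-\mathrm e}{r},\qquad p_i=\Big(1-\frac{2v_i}\nu\Big)^+,\qquad z=\frac pv,\qquad \lambda=\frac1\nu\Big(1+\frac{\mathrm e^Tp}{\sqrt n}\Big).$$
Since $t\phi'(t)=-(1-t)^+$ and $\nabla\nu=a/\sqrt n$, we have $g=\lambda a-z$. The next lemma says that these two terms cannot cancel.

**Lemma 4.1** *One has $\|g\|\ge\lambda/\sqrt2$ and $\Gamma\ge1/\sqrt{10}$.*

**Proof:** If $z_i>0$, then $v_i-1<(\nu-1)/2=r/(2\sqrt n)$, so $a_i<1/(2\sqrt n)$. Hence $a^Tz\le\|z\|/2$, and
$$\|g\|^2\ge\lambda^2-\lambda\|z\|+\|z\|^2\ge\tfrac12(\lambda^2+\|z\|^2).$$
With $t=v_{\min}/\nu$ this gives $2\Gamma^2\ge t^2+((1-2t)^+)^2\ge1/5$. □

**Lemma 4.2** *If $\eta:=\|h\|/v_{\min}\le1/2$, then $F(v+h)\le F(v)+g^Th+32\,\Gamma\eta^2$.*

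**Proof:** Let $\sigma=\log(\nu(v+h)/\nu)$. We have $\|v+h-\mathrm e\|\le r+a^Th+\|h\|^2/(2r)$ and $|\nu(v+h)-\nu|\le\|h\|/\sqrt n$. With (7) these give
$$\sigma\le\frac{a^Th+2\eta^2v_{\min}}{\sqrt n\,\nu},\qquad |\sigma|\le\frac{2\eta}{\sqrt n}.$$
The logarithm of the $i$-th argument of $\phi$ changes by $\delta_i=\log(1+h_i/v_i)-\sigma$, and $\|\delta\|\le4\eta$. The function $t\mapsto\phi(e^t)$ has derivative $-(1-e^t)^+$, which is $1$-Lipschitz. Therefore
$$\begin{aligned}F(v+h)-F(v)&\le\sqrt n\,\sigma-p^T\delta+\tfrac12\|\delta\|^2\\
&\le\sqrt n\,\nu\lambda\sigma-\sum_ip_i\log(1+h_i/v_i)+8\eta^2\\
&\le\lambda a^Th+2\lambda v_{\min}\eta^2-z^Th+9\eta^2 .\end{aligned}$$
The last line uses $0\le p_i\le1$ and $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. By Lemma 4.1,
$$2\lambda v_{\min}+9\le(2\sqrt2+9\sqrt{10})\Gamma\le32\Gamma.\qquad□$$

### 4.2 The step size and the decrease

The default step size is
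$$\tilde\alpha=\frac{\kappa\,v_{\min}}{\|\nabla\Psi_*(v)\|},\qquad\kappa=\frac1{40}.\tag{8}$$
Note that $\nabla\Psi_*=\sqrt{2\Psi_*}\,G\,g$ is a positive multiple of $g$. Its norm is at least $\sqrt{\Psi_*}$, by Lemma 4.1 and $G\lambda\ge1$. Since $v_{\min}\le1+\sqrt{2\Psi_*}$, it follows that $\tilde\alpha<1$.

**Lemma 4.3** *The default step multiplies each $x_i$ and $s_i$ by a factor in $[1-\kappa,1+\kappa]$, and*
$$v_+=v-\tfrac12\tilde\alpha\nabla\Psi_*(v)-\xi,\qquad\xi\ge0,\qquad\mathrm e^T\xi\le\tfrac14\kappa^2v_{\min}.\tag{9}$$

**Proof:** By orthogonality, $\|d_x\|$ and $\|d_s\|$ are at most $\|d_x-d_s\|=\|\nabla\Psi_*(v)\|$. This proves the first claim.

Put $P=v+\tilde\alpha d_x$ and $Q=v+\tilde\alpha d_s$. By (3), the equation in (9) holds with $\xi=\frac12(\sqrt P-\sqrt Q)^2$, and
$$\mathrm e^T\xi\le\frac{\|P-Q\|^2}{8(1-\kappa)v_{\min}}=\frac{\kappa^2v_{\min}}{8(1-\kappa)}.\qquad□$$

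**Theorem 4.4** *After the default step, $F(v_+)\le F(v)-1/500$.*

**Proof:** Let $h=v_+-v$. By (9), $g^Th\le\Gamma(-\kappa/2+\kappa^2/4)$ and $\eta\le\kappa/2+\kappa^2/4$. So $32\eta^2\le8.25\kappa^2$. Lemmas 4.1 and 4.2 give
$$F(v_+)-F(v)\le-\Gamma\kappa\big(\tfrac12-8.5\kappa\big)\le-\frac{0.2875}{40\sqrt{10}}<-\frac1{500}.\qquad□$$

## 5 Iteration bounds

### 5.1 Linear optimization

**Theorem 5.1** *Run the generic algorithm with $\Psi_*$, any $\tau\ge1$ and any $\theta\in(0,1)$. The value of $\theta$ may change between updates. Suppose that every step decreases $\Psi_*$ at least as much as the step (8), as exact line search does. Then after a total of $k$ inner iterations,*
$$x^Ts\le n\exp\Big(-\frac{k}{250\sqrt n}\Big).$$
*In particular, for $0<\varepsilon<n$ the algorithm stops after at most $\lceil250\sqrt n\log(n/\varepsilon)\rceil$ inner iterations.*

**Proof:** The quantity $H=F(v)+\frac12\sqrt n\log\mu$ is initially zero. By Lemma 3.1 an update does not increase it. By Theorem 4.4 an inner iteration decreases it by at least $1/500$. Since $\|v\|\le\sqrt n\,\nu(v)\le\sqrt n\,G(v)$, we have
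$$x^Ts=\mu\|v\|^2\le n\mu\,G(v)^2=n\exp(2H/\sqrt n).\qquad□$$

### 5.2 Semidefinite optimization

Now let $X$ and $S$ be the primal and dual matrices of a semidefinite problem of order $n$, starting from the feasible pair $X=S=I$. Let $v^2$ be the vector of eigenvalues of $XS/\mu$, and let $V=\operatorname{diag}(v)$. Nesterov–Todd scaling [14] provides an invertible matrix $T$ with
$$X=\sqrt\mu\,TVT^T,\qquad S=\sqrt\mu\,T^{-T}VT^{-1}.$$
The search directions are the feasible directions $\Delta X=\sqrt\mu\,TD_XT^T$ and $\Delta S=\sqrt\mu\,T^{-T}D_ST^{-1}$ determined by $D_X+D_S=-\operatorname{diag}(\nabla\Psi_*(v))$. They satisfy $\operatorname{tr}(D_XD_S)=0$.

**Theorem 5.2** *Theorem 5.1 holds for this method, with $\operatorname{tr}(XS)$ in place of $x^Ts$.*

**Proof:** As $F$ is symmetric and $\operatorname{tr}(XS)=\mu\|v\|^2$, it suffices to prove (9) up to the order of the coordinates of $v_+$.

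The eigenvalues of $P=V+\tilde\alpha D_X$ and $Q=V+\tilde\alpha D_S$ are at least $(1-\kappa)v_{\min}$, so the step is strictly feasible. The coordinates of $v_+$ are the singular values of $P^{1/2}Q^{1/2}$. By the inequality of Bhatia and Kittaneh [5], the $j$-th largest of these is at most the $j$-th largest eigenvalue of
$$\tfrac12(P+Q)=\operatorname{diag}\big(v-\tfrac12\tilde\alpha\nabla\Psi_*(v)\big).$$
So $\xi\ge0$ after reordering. With $R=P^{1/2}-Q^{1/2}$ we get
$$\mathrm e^T\xi\le\tfrac12\operatorname{tr}(P+Q)-\operatorname{tr}(P^{1/2}Q^{1/2})=\tfrac12\|R\|_F^2 .$$
Taking the inner product of $P-Q=P^{1/2}R+RQ^{1/2}$ with $R$ yields
$$2\sqrt{(1-\kappa)v_{\min}}\,\|R\|_F\le\|P-Q\|_F=\kappa v_{\min}.$$
This gives the same bound on $\mathrm e^T\xi$ as in Lemma 4.3. □

## 6 Lower bounds for separable barrier functions

### 6.1 Monotone paths

By a *path* we mean a continuous curve of strictly feasible pairs $(x,s)$ that consists of finitely many line segments.

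**Definition 6.1** Let $0\le\Lambda\le1$. A path is *$\Lambda$-monotone* if, for every $i$, the quantity $\max\{x_is_i,\Lambda\}$ is nonincreasing along it.

**Theorem 6.2** *There are absolute constants $c_0\in(0,1)$ and $n_0$ with the following property. For every $n\ge n_0$ and $\Lambda\in[0,1]$ there is a pair (P), (D) with $n$ variables and $1$-center $(\mathrm e,\mathrm e)$ such that every $\Lambda$-monotone path from $(\mathrm e,\mathrm e)$ to a pair with $x^Ts\le n/2$ has at least*
$$c_0\min\Big\{\frac n{\log^3n},\ \sqrt{\frac n{\Lambda\log n}}\Big\}\tag{10}$$
*segments. For $\Lambda=0$ the second term is omitted.*

The proof occupies Sections 6.1–6.3. It starts from the fact that an oscillating variable reduces its complementarity product, and a monotone path cannot restore it.

**Lemma 6.3** *Let a $\Lambda$-monotone path with at most $K$ segments start with $x_is_i=1$. Suppose that one of the variables $x_i$, $s_i$ at least doubles on each of $N$ non-overlapping parts of the path. Then at the end of the path,*
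$$x_is_i\le\max\big\{\Lambda,\ \exp\big(-(N\log2)^2/K\big)\big\}.$$

**Proof:** By symmetry, let the variable be $x_i$. We may assume that $x_is_i>\Lambda$ at the end, and hence throughout.

Let segment $k$ multiply $x_i$ by $1+p_k$ and $s_i$ by $1+q_k$. The product has a nonpositive derivative at the start of the segment, so $p_k+q_k\le0$. Hence the segment multiplies the product by
$$(1+p_k)(1+q_k)\le1-p_k^2\le\exp(-p_k^2).$$
On segment $k$, $\log x_i$ is monotone and increases by at most $|p_k|$. Thus $\sum_k|p_k|\ge N\log2$. By the Cauchy–Schwarz inequality, $\sum_kp_k^2\ge(N\log2)^2/K$. □

We use two Klee–Minty cubes. In a first phase, one cube makes all slacks of the other oscillate about $\sqrt n/\log n$ times. Unless the path has nearly $n$ segments, the products of the second cube then fall to $\Lambda$. In a second phase, these small products force the path to follow a long parametric simplex path on that cube.

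### 6.2 The problem

For $d\ge3$, and with $u_0=0$, let
$$Q_d=\{u\in\mathbb R^d:\ \sigma_j^\pm(u):=1+\tfrac12u_{j-1}\mp u_j\ge0,\ \ 1\le j\le d\},$$
$$S^\pm(u)=\sum_{j=1}^d\sigma_j^\pm(u),\qquad h_\lambda(u)=-\lambda u_d+\sum_{j<d}4^{j-d}u_j .$$
On $Q_d$ one has $|u_1|\le1$, $|u_j|<2$ and $0\le S^\pm\le4d$. Also $|h_\lambda|<3$ for $|\lambda|\le1$. For any choice of one sign for each $j$, some point of $Q_d$ makes all the chosen slacks vanish. The next lemma is proved in the Appendix.

**Lemma 6.4**

*(i) There are $2^{d-2}+1$ points $\lambda\in[-\frac12,\frac12]$, called nodes, with alternating signs $\chi(\lambda)\in\{-1,1\}$, such that*
$$h_\lambda(u)-\min_{Q_d}h_\lambda\ge4^{1-d}\,|u_1-\chi(\lambda)|,\qquad u\in Q_d.$$

*(ii) If $u\in Q_d$ and $S^+(u)\le\frac14$, then $\sigma_j^-(u)\ge\frac12$ for all $j$. The same holds with the two signs exchanged.*

From now on $n$ is sufficiently large. Put $\ell=\lceil\log_2n\rceil$ and $M=n/10^4$. We may assume that
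$$\Lambda\ge256\,\ell/M.\tag{11}$$
Indeed, a $\Lambda$-monotone path is $\Lambda'$-monotone for every $\Lambda'\in[\Lambda,1]$. At $\Lambda=256\ell/M$ the second term in (10) has order $n/\log n$, so it already exceeds the first.

Let $d_1$ and $d_2$ be the largest integers with
$$4^{d_1}\le\frac M{512\,\ell^2},\qquad4^{d_2}\le\frac M{4\ell\Lambda}.\tag{12}$$
Both lie between $3$ and $\ell$.

We describe the LO problem as a saddle-point problem with five blocks of variables.

| Block | Domain | Role | Number of inequalities |
|---|---|---|---|
| $t$ | $t\ge0$, repeated | minimizes | $n'=n-2d_1-2d_2-6$ |
| $u$ | $Q_{d_1}$ | minimizes | $2d_1$ |
| $w$ | $Q_{d_2}$ | minimizes | $2d_2$ |
| $\lambda$ | $[-1,1]$ | maximizes | $2$ |
| $z$ | $z_1,\dots,z_4\ge0$, where $z_4=1-z_1-z_2-z_3$ | maximizes | $4$ |

The saddle function is
$$L=100Mt+M\lambda(t-80)+Mh_\lambda(u)+\sum_{i=1}^4z_if_i,$$
where
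$$\begin{aligned}f_1&=256\ell^2u_1+32\ell\,S^+(w),&\qquad f_3&=M\big(72-t+h_1(w)\big),\\
f_2&=-256\ell^2u_1+32\ell\,S^-(w),&f_4&=M\big(132-2t+h_{-1}(w)\big).\end{aligned}$$
It is affine in $\xi=(t,u,w)$ for fixed $\zeta=(\lambda,z_1,z_2,z_3)$, and conversely.

Write the inequalities as $B\xi\ge b'$ and $C\zeta\ge c'$. Both matrices have full column rank. Introduce multipliers $\pi,\pi'$ and consider the following affine subspaces of $\mathbb R^n$:
$$\mathcal X=\{(B\xi-b',\ \pi'):\ C^T\pi'=-\nabla_\zeta L\},\qquad
\mathcal S=\{(\pi,\ C\zeta-c'):\ B^T\pi=\nabla_\xi L\}.$$
Let $\zeta^TW\xi$ be the bilinear part of $L$. A direction in $\mathcal X$ and a direction in $\mathcal S$ have inner product
$$\Delta\xi^TW^T\Delta\zeta-\Delta\zeta^TW\Delta\xi=0.$$
The dimensions of $\mathcal X$ and $\mathcal S$ add up to $n$. Hence $\mathcal X=\{x:Ax=b\}$ and $\mathcal S=\{c-A^Ty:y\in\mathbb R^m\}$ for suitable $A,b,c$. This defines (P) and (D). Each product $x_is_i$ is the slack of one inequality times its multiplier.

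The multipliers of the $n'$ copies of $t\ge0$ have sum
$$\partial L/\partial t=M(100+\lambda-z_3-2z_4)\in[97M,101M].\tag{13}$$
The other four domains are bounded polytopes with nonempty interior. For such a polytope, every vector is a combination of the inward normals with strictly positive coefficients. So a strictly feasible pair exists.

A diagonal scaling moves the $1$-center to $(\mathrm e,\mathrm e)$ and preserves all products and segments. We therefore keep the present coordinates and let the path start at the $1$-center.

Define the *regret* of a block as the largest amount by which it could improve $L$, in its own direction, with the other blocks fixed.

**Lemma 6.5** *At a feasible pair, the regret of a block is at most the sum of the products $x_is_i$ that belong to it.*

**Proof:** Let the block have slacks $\sigma_i$ and multipliers $\pi_i$. By the equations defining $\mathcal X$ and $\mathcal S$, moving it to a point with slacks $\sigma_i'\ge0$ improves $L$ by $\sum_i\pi_i(\sigma_i-\sigma_i')\le\sum_i\pi_i\sigma_i$. □

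### 6.3 Proof of Theorem 6.2

Consider a $\Lambda$-monotone path with $K$ segments from the $1$-center to a pair with gap at most $n/2$. All products are at most $1$ along it. By Lemma 6.5, the regrets of $u$, $w$, $\lambda$ and $z$ are at most $2\ell$, $2\ell$, $2$ and $4$, respectively. For $z$ this means
$$\sum_{i=1}^4z_i\big(\max_jf_j-f_i\big)\le4.\tag{14}$$

The products of the block $t$ have sum $t\,\partial L/\partial t$. Initially this sum is $n'\ge0.9n$, and finally it is at most $n/2$. By (13), $t>83$ at the start and $t<53$ at the end.

**Phase 1** is the part of the path up to the first moment at which $t=77$. In this phase $f_3\le-2M$ and $f_4\le-2M$.

The coefficient of $\lambda$ in $L$ is $M(t-80-u_{d_1})$. It exceeds $M$ at the start of the phase and is below $-M$ at its end. Since the regret of $\lambda$ is at most $2$, this variable moves from at least $1-2/M$ to at most $-1+2/M$. By continuity it visits all nodes of $Q_{d_1}$ in order.

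Consider a moment at which $\lambda$ is a node. The part of $L$ that depends on $u$ is
$$Mh_\lambda(u)+256\ell^2(z_1-z_2)u_1.$$
The second term varies by at most $512\ell^2$ over $Q_{d_1}$. Lemma 6.4(i) and (12) give
$$|u_1-\chi(\lambda)|\le\frac{4^{d_1-1}(2\ell+512\ell^2)}M\le\frac12 .$$

Suppose that $\chi(\lambda)=1$. Then $f_1\ge128\ell^2$ and $f_2\le0$, so (14) yields
$$128\ell^2z_2+2M(z_3+z_4)\le4 .$$
In particular, $z_1\ge\frac12$. The part of $L$ that depends on $w$ is $32\ell z_1S^+(w)$ plus terms that vary over $Q_{d_2}$ by at most
$$128\ell^2z_2+6M(z_3+z_4)\le12.$$
Comparison with the vertex at which $S^+=0$ gives $16\ell\,S^+(w)\le2\ell+12$. Thus $S^+(w)\le\frac14$. If $\chi(\lambda)=-1$, the same argument with the indices $1$ and $2$ exchanged gives $S^-(w)\le\frac14$.

By Lemma 6.4(ii), each slack of $w$ is alternately at most $\frac14$ and at least $\frac12$ at successive nodes. So it at least doubles on $N=2^{d_1-3}$ non-overlapping parts of Phase 1. By the choice of $d_1$, $N^2=\Theta(n/\log^2n)$.

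If $K>(N\log2)^2/\log n$, then $K=\Omega(n/\log^3n)$ and we are done. Otherwise Lemma 6.3 shows that all products of the block $w$ are at most $\max\{\Lambda,1/n\}=\Lambda$ at the end of Phase 1. By monotonicity they remain so. From then on, the regret of $w$ is at most $2\ell\Lambda$.

**Phase 2** ends at the first moment at which $t=53$, and starts at the last earlier moment at which $t=67$. It lies after Phase 1.

In this phase $f_3\ge2M$, while $f_1,f_2\le384\ell^2\le M$. By (14), $z_1+z_2\le4/M$, so $z_3+z_4\ge\frac12$. The difference
$$f_3-f_4=M(t-60-2w_{d_2})$$
exceeds $M$ at the start of the phase and is below $-M$ at its end. Hence $z_4\le4/M$ at the start and $z_3\le4/M$ at the end. Consequently
$$\lambda'=\frac{z_3-z_4}{z_3+z_4}$$
moves continuously from at least $1-16/M$ to at most $-1+16/M$. It visits all nodes of $Q_{d_2}$ in order.

The part of $L$ that depends on $w$ is $M(z_3+z_4)h_{\lambda'}(w)$ plus terms that vary by at most
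$$128\ell^2(z_1+z_2)\le512\ell^2/M\le2\ell\Lambda,$$
where we used (11). When $\lambda'$ is a node, Lemma 6.4(i) and (12) therefore give
$$|w_1-\chi(\lambda')|\le4^{d_2-1}\cdot\frac2M\cdot4\ell\Lambda\le\frac12 .$$
So $w_1$ makes $2^{d_2-2}$ successive moves in alternating directions. It is an affine function of $x$, hence monotone on each segment. Therefore
$$K\ge2^{d_2-2}\ge\frac1{16}\sqrt{\frac M{\ell\Lambda}},$$
which completes the proof. □

### 6.4 Complexity results

Call a run of the generic algorithm *separable* if every inner iteration solves (2) for some function $\Psi(v)=\sum_i\psi_i(v_i)$, with differentiable $\psi_i$ satisfying $\psi_i'(t)\ge0$ for $t\ge1$. The functions $\psi_i$ may depend on $i$, on the iteration and on the problem. The rule for ending an inner loop is arbitrary. All eligible kernel functions of [4] and all self-regular functions of [15] give separable runs.

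A step has *overshoot at most $\omega$*, where $\omega\ge1$, if every product that is below $\mu$ at its start stays at most $\omega\mu$ along it. Three examples follow. The first and third use $v_+\le v-\frac\alpha2\nabla\Psi(v)$, which is a consequence of (3).

* The step sizes $\bar\alpha$ and $\tilde\alpha$ of [4, (22) and (28)] satisfy $\alpha\|\nabla\Psi\|<1$. Their overshoot is at most $9/4$.
* A step that increases no variable by more than a factor $D\ge1$ has overshoot at most $D^2$.
* A step with $\alpha\le1$ has overshoot at most $(1+D/2)^2$ if $|\psi_i'(v_i)|\le D$ whenever $v_i<1$.

**Theorem 6.6** *Let $n\ge n_0$.*

*(i) Let $\omega(1-\theta)\le1$. There is a problem with $n$ variables on which every separable run with overshoot at most $\omega$ needs at least*
$$c_0\min\Big\{\frac n{\log^3n},\ \sqrt{\frac n{\omega(1-\theta)\log n}}\Big\}$$
*inner iterations to halve the duality gap.*

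*(ii) Let $0<\gamma<1$ and $1-\theta\le\gamma^{2n}$. There is a problem with $n$ variables on which every separable run whose steps satisfy $x_+\ge\gamma x$ and $s_+\ge\gamma s$ needs at least $c_0n/\log^3n$ inner iterations to halve the duality gap.*

**Proof:** Along a step, $\sqrt{x_is_i}$ is a concave function of the step size. If $v_i\ge1$ at the start, its initial derivative is nonpositive by (2). So $x_is_i$ is nonincreasing along the whole step.

In case (i), every other product stays at most $\omega\mu\le\omega(1-\theta)$ along the step. The path through the iterates is thus $\omega(1-\theta)$-monotone, and Theorem 6.2 applies.

In case (ii), all products are at least $\gamma^{2n}\ge\mu$ during the first $n$ steps. These steps form a $0$-monotone path. If they halve the gap, Theorem 6.2 applies. If they do not, the bound is immediate. □

The proof of (ii) also covers, for all positive step sizes, any method whose directions satisfy $s\Delta x+x\Delta s\le0$. One example is the Dikin-type method of Jansen, Roos and Terlaky [9], which halves the gap from a central point in $O(n)$ steps.

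For a comparison with [4], take the kernel function
$$\psi(t)=\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}\tag{15}$$
with its default step. According to [4, Section 6.4], one update requires at most
$$112\,q\Big(\frac{\theta n+2\tau+2\sqrt{2\tau n}}{2(1-\theta)}\Big)^{\frac{q+1}{2q}}$$
inner iterations. For $q=\log n$, $\tau=n$ and $1-\theta\ge1/n$ this is (1). Since $\psi''\ge1$, the first inner loop ends with gap at most $(1+\sqrt2)^2(1-\theta)n$. This is below $n/2$ if $1-\theta\le1/12$.

That run is $\frac94(1-\theta)$-monotone. Together with [9], it shows that (10) is tight up to logarithmic factors for all $\Lambda$. Table 1 summarizes the comparison.

| Barrier function and steps | $\frac1n\le1-\theta\le\frac1{12}$ | $1-\theta=\frac1n$ |
|---|---|---|
| Kernel (15), $q=\log n$, default step [4] | $O\big(\sqrt{\frac n{1-\theta}}\log n\big)$ | $O(n\log n)$ |
| Any separable function, overshoot at most $\frac94$ | $\Omega\big(\sqrt{\frac n{1-\theta}}\big/\log^3n\big)$ | $\Omega(n/\log^3n)$ |
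| $\Psi_*$, default step or exact line search | $O(\sqrt n)$ | $O(\sqrt n)$ |

Table 1: Worst-case number of inner iterations needed to halve the initial duality gap.

By Lemma 4.3, the default step for $\Psi_*$ has overshoot below $9/4$ and satisfies the step condition of Theorem 6.6(ii) with $\gamma=39/40$.

## 7 Concluding Remarks

In the full class of barrier functions proposed in [4], the gap between the bounds for large and small updates can be closed completely. The function $\Psi_*$ gives $O(\sqrt n\log\frac n\varepsilon)$ iterations for every update. In the separable subclass, with steps of bounded overshoot, this is impossible. There the kernel functions of [4] are already optimal up to logarithmic factors in the range of Table 1.

Our results leave the following open.

* They do not decide whether a kernel function can remove the factor $\log n$ when $\theta$ is constant.
* Theorem 6.6 needs its restrictions on the steps for our proof. It covers line searches truncated to meet one of them, but not untruncated exact line search.
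* The lower bounds concern one halving of the gap. We have not shown that they multiply by $\log(1/\varepsilon)$.
* The constants are far from practical, and we have not tested $\Psi_*$ numerically.

## Appendix

### A Proof of Lemma 6.4

(i) Put $\lambda_d=\lambda$ and $\lambda_{j-1}=2|\lambda_j|-1$ for $j=d,\dots,2$. Let $\chi_j$ be the sign of $\lambda_j$, chosen arbitrarily if $\lambda_j=0$. Comparing coefficients gives
$$\sum_{j=1}^d4^{j-d}|\lambda_j|\,\sigma_j^{\chi_j}(u)=h_\lambda(u)+\sum_{j=1}^d4^{j-d}|\lambda_j| .$$
Indeed, on the left the coefficient of $u_d$ is $-\lambda$. For $j<d$, that of $u_j$ is $4^{j-d}(2|\lambda_{j+1}|-\lambda_j)=4^{j-d}$.

The left side is nonnegative on $Q_d$ and vanishes at some point of $Q_d$. So it equals $h_\lambda(u)-\min_{Q_d}h_\lambda$.

The number $\lambda_1$ is obtained from $\lambda$ by $d-1$ applications of the tent map $t\mapsto2|t|-1$. By induction, it takes the values $1$ and $-1$ alternately at the points
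$$\lambda=-1+k\,2^{2-d},\qquad 0\le k\le2^{d-1}.$$
Exactly $2^{d-2}+1$ of these points lie in $[-\frac12,\frac12]$. Take them as the nodes, with $\chi(\lambda)=\lambda_1$. The term with $j=1$ then equals $4^{1-d}|u_1-\chi(\lambda)|$, which proves (i).

(ii) We use $\sigma_j^++\sigma_j^-=2+u_{j-1}$ and $1+\frac12u_{j-1}>0$.

If all $\sigma_j^+\le\frac14$, then all $u_j\ge-\frac14$, and hence $\sigma_j^-\ge\frac32$.

If all $\sigma_j^-\le\frac14$, then all $u_j\le\frac14$. Hence $u_j\ge-1-\frac12u_{j-1}\ge-\frac98$ for all $j$, and so $\sigma_j^+\ge2-\frac98-\frac14>\frac12$. □
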